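# Finding Hidden Feasible Islands: Sharp Rates for Gaussian Process Optimization with Observation Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

When evaluations can fail deterministically, the optimum of a black-box function may lie inside a feasible island of small radius $\eta$. Existing guarantees pay for a blind search of at least $\eta^{-d}$ evaluations. We ask whether measurements taken elsewhere can reveal where the island is, and show that they can. Suppose that the feasible region also contains a fixed patch, unknown to the learner, and that the optimum is a nondegenerate peak. Then the local minimax number of evaluations is $\eta^{-2d/(2+d\omega)+o(1)}$. Here $\omega=1$ for the Gaussian kernel, $\omega\in(0,1)$ is an analytic continuation exponent for the rational quadratic kernel, and $\omega=0$ for Matérn kernels. For the Gaussian kernel, the exponent is therefore below 2 in every dimension. We also prove matching bounds for degenerate peaks, for limited failure budgets, and for the initial period of linear cumulative regret.

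## 1 Introduction

Gaussian process (GP) optimization is a standard way to tune expensive experiments. Some settings of an experiment, however, produce no measurement: a simulator crashes, or the desired material does not form. Iwazaki, Takeno, Tanabe and Irie [1] describe this by an unknown deterministic failure function $c:\mathcal X\to\{0,1\}$ and study

$$x^*=\arg\max\{f(x): x\in\mathcal X,\ c(x)=0\},\tag{1}$$

where a noisy value of $f(x)$ is returned only if $c(x)=0$. Their one condition on $c$ is that a cube of some radius $\eta$ around $x^*$ is feasible.

The hard case arises when this cube is a small *island* among failures, and the learner's successes come from a larger feasible *mainland*. The Branin benchmark of [1] has this layout. The algorithm of [1], F-GP-UCB, searches ever more finely between past failures, and its guarantee takes effect after at least order $\eta^{-d}$ steps. This looks unavoidable, since failure labels say nothing about where the island is. We ask a different question:

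> Can the values of $f$ on the mainland reveal the position of the island?

Although $f$ and $c$ appear unrelated, the condition on $c$ ties them together: the island must sit on a local maximum of $f$. If $n$ mainland measurements locate that maximum to within $n^{-1/2}$, only $(n^{-1/2}/\eta)^d$ positions remain to be tried. Balancing the two costs suggests $\eta^{-2d/(d+2)}$ evaluations. We determine when this heuristic is right and what replaces it otherwise.

**Our contribution.** We propose extrapolating GP-UCB (E-GP-UCB), which is told neither $\eta$ nor the mainland. We prove regret bounds for it and matching lower bounds for all algorithms. For a nondegenerate peak, the time needed to reach the island has the following exponents in $1/\eta$.

| Setting | Guarantee of [1], at best | This paper (tight) |
|---|---|---|
| Gaussian kernel | $d$ | $2d/(d+2)$ |
| Gaussian, $\tilde O(T^b)$ failures in $T$ steps | $d/b$ | $2d/(d+2b)$ |
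| Gaussian, $\tilde O(\sqrt T)$ cumulative regret | $2d$ | $4d/(d+2)$ |
| Rational quadratic kernel | $d$ | $2d/(2+d\omega)$, $0<\omega<1$ |
| Matérn kernel | $d$ | $d$ |

The second row includes $b=0$: the island can be found in $\eta^{-2-o(1)}$ steps with only polylogarithmically many failures. For the Gaussian kernel we also identify the second-order term, through which the geometry of the mainland enters.

**Related work.** The closest work is [1], from which we take the model and the idea of running GP-UCB [11] on a region pruned by failures. Bachoc et al. [2] model $c$ by a GP classifier and prove convergence without a rate. Marco et al. [3] study failure budgets, and Iwazaki et al. [4] bound the regret under stochastic failures. We know of no earlier bound that improves on $\eta^{-d}$ in problem (1).

Extrapolation of analytic functions from inexact data is classical. Demanet and Townsend [5] and Trefethen [6] give fractional-power error rates, and Batenkov et al. [7] treat entire functions. Our extrapolation lemmas adapt these ideas to gradients of kernel estimates; the new point is their use for locating the feasible region. Yarotsky [8] shows that the same rigidity can make expected improvement inconsistent. Our lower bounds use a change of measure, as in [9], and Theorem 4.5 follows the pattern of adaptation lower bounds such as [10].

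## 2 Preliminaries

**Problem setup.** Let $\mathcal X=[0,1]^d$ and $S_c=\{x:c(x)=0\}$, and let the solution of (1) be unique. At step $t$ the learner picks $x_t$ and sees $c(x_t)$. If $x_t\in S_c$, it also sees $f(x_t)+\xi_t$, where $\xi_t$ is conditionally $\sigma$-sub-Gaussian and $\sigma>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_A$ for the supremum norm on $A$, and $N_{x;\eta}=\{y\in\mathcal X:\|y-x\|_\infty<\eta\}$.

**Regret.** As in [1], the loss of $x$ is $f(x^*)-f(x)$ if $x\in S_c$, and $f(x^*)-\min_{\mathcal X}f$ otherwise. The simple regret $r_T$ is the loss of the point $\hat x_T$ reported after $T$ steps. The cumulative regret $R_T$ is the total loss of $x_1,\dots,x_T$.

**Regularity assumptions for the objective function.** We assume $\|f\|_{\mathcal H_k}\le B$, where $\mathcal H_k$ is the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. The kernel is one of the following:

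- Gaussian: $k(x,y)=\exp(-|x-y|^2/(2\ell^2))$;
- rational quadratic (RQ): $k(x,y)=(1+|x-y|^2/\ell^2)^{-s}$ with $s>0$;
- Matérn, with $k(x,x)=1$ and lengthscale $\ell$.

We call the first two *analytic*.

**Gaussian process modeling.** Let $\mathcal I_t$ be the set of successful steps up to $t$. Let $\mu_t$ and $\sigma_t^2$ be the GP posterior mean and variance computed from these steps with noise variance $\sigma^2$. Let $\gamma_t$ be the maximum of $\frac12\ln\det(I+\sigma^{-2}K)$ over kernel matrices $K$ of $t$ points of $\mathcal X$. Put

$$\beta_t^{1/2}=B+\sqrt{2(\gamma_{t-1}+\ln(1/\delta))},\qquad \mathrm{ucb}_t,\ \mathrm{lcb}_t=\mu_{t-1}\pm\beta_t^{1/2}\sigma_{t-1}.$$

We use the confidence ellipsoid of Abbasi-Yadkori [12].

**Lemma 2.1.** *With probability at least $1-\delta$, for all $t\ge0$ we have $\mathrm{lcb}_{t+1}\le f\le\mathrm{ucb}_{t+1}$ on $\mathcal X$ and*

$$\|\mu_t-f\|_{\mathcal H_k}^2+\sigma^{-2}\sum_{i\in\mathcal I_t}(\mu_t-f)(x_i)^2\le\beta_{t+1}.\tag{2}$$

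**Regularity assumption for the failure function.** Fix a mainland $A\subset\mathcal X$, a finite union of compact convex sets with nonempty interior. Fix also a location $z\in\mathcal X\setminus A$ and numbers $q\ge2$ and $\lambda,r_0>0$.

**Definition 2.2.** The class $\mathcal F(\eta,r)$ consists of the instances $(f,c)$ such that

1. $N_{x^*;\eta}\subset S_c$ and $|x^*-z|\le r$;
2. $A\subset S_c$;
3. $f(x^*)-f(x)\ge\lambda|x-x^*|^q$ for all $x\in\mathcal X$ with $|x-x^*|\le r_0$.

The function $c$ is otherwise arbitrary. With $z=x^*$, condition 1 is the assumption of [1]. For analytic kernels, condition 3 only names constants. Indeed, condition 1 and uniqueness make $x^*$ a strict local maximum of an analytic function. The Łojasiewicz inequality [14] then gives condition 3, with $q,\lambda,r_0$ depending on $f$ and $x^*$ but not on $\eta$. A negative definite Hessian gives $q=2$.

**Extrapolation exponents.** The Siciak extremal function [15] of $A$ at $z$ is

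$$V=\sup\Big\{\frac{\ln|P(z)|}{\deg P}: P\text{ a nonconstant real polynomial},\ \|P\|_A\le1\Big\}.$$

For a cube with center $o$ and radius $R$, Chebyshev's inequality gives $V=\operatorname{arccosh}(\|z-o\|_\infty/R)$.

For the RQ kernel, let $\Omega=\{w\in\mathbb C^d:|\operatorname{Im}w|<\ell/2\}$. Define $\omega$ as the largest number in $[0,1]$ such that

$$|g(z)|\le\|g\|_A^{\omega}\quad\text{for every holomorphic }g\text{ on }\Omega\text{ with }|g|\le1.\tag{3}$$

Appendix A.1 shows that $0<V<\infty$ and $0<\omega<1$. Set $\omega=1$ for the Gaussian kernel and $\omega=0$ for Matérn kernels, and put

$$(L_n,\tau_n)=\begin{cases}\big(\ln n/\ln\ln n,\ \ n^{-1/2}e^{VL_n}\big)&\text{Gaussian},\\ \big(\ln n,\ \ n^{-\omega/2}\big)&\text{RQ and Matérn}.\end{cases}$$

Constants $C$ may change from line to line. They depend on the fixed parameters, including $d,A,z,\delta$ and a tolerance $\varepsilon$. They never depend on $\eta$, $T$, $n$, $m$ or the member of $\mathcal F(\eta,r)$. The notation $\tilde O$ hides such constants and powers of $\ln T$.

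## 3 Proposed algorithm

**Idea of the construction.** F-GP-UCB removes a neighborhood of the same size around every failure. E-GP-UCB lets the size depend on the distance to the predicted peaks of $f$. A failure far from these peaks removes a large cell, and a failure near one removes a small cell. The accuracy of the prediction is unknown, so all dyadic scales are kept at once.

**Algorithm 1 (E-GP-UCB).** The inputs are $a\in(0,1]$, $b\in[0,1]$ and $\{\beta_t\}$. In epoch $j=1,2,\dots$, set $n_j=\lceil2^{aj}\rceil$ and $m_j=\lceil2^{bj/d}\rceil^d$, and do the following.

1. **Survey.** Evaluate each point of $\{0,j^{-3},2j^{-3},\dots,1\}^d$. Evaluate each one that succeeds $n_j-1$ more times.
2. **Build cells.** Divide $\mathcal X$ into $j^d$ closed cubes $Q$ of side $1/j$, and let $\hat z_Q$ maximize the current posterior mean on $Q$. For every $Q$ and $i=0,\dots,j$, divide the box $\hat z_Q+[-2^{-i},2^{-i}]^d$ into $m_j$ equal closed cubes. Their nonempty intersections with $\mathcal X$ are the *cells* of the epoch. Add each past successful input as a one-point cell.
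3. **Search.** Evaluate a maximizer of $\mathrm{ucb}_t$ over the union of the remaining cells. If it fails, delete every cell containing it. Repeat until this step has had $2^j$ successes or no cell remains.

The parameter $a$ controls the effort spent on measurement, and $b$ controls the number of failures.

**Estimated solution.** Following [1], we report $\hat x_T=x_{\hat t}$, where $\hat t$ maximizes $\mathrm{lcb}_t(x_t)$ over $t\in\mathcal I_T$.

## 4 Theoretical analysis

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**Key of the analysis.** The smallest island that can be found with $n$ successes and $m$ failures has radius about

$$\bar\eta(n,m)=m^{-1/d}\,\tau_n^{1/(q-1)}.\tag{4}$$

The first factor is the resolution of blind search, and the second is the gain from extrapolation. Call an epoch *resolved* if one of its cells contains $x^*$ and lies inside $N_{x^*;\eta}$. Such a cell is never deleted.

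**Lemma 4.1.** *For every $\varepsilon>0$ there are $r>0$ and $j_0$ with the following property. For every $\eta$ and every instance in $\mathcal F(\eta,r)$, on the event of Lemma 2.1, each epoch $j\ge j_0$ with $\eta\ge\bar\eta(n_j,m_j)\exp(\varepsilon L_{n_j})$ is resolved.*

**Regret bound.** Excluding the case $b=\omega=0$, define

$$\kappa(a,b)=\Big(\frac bd+\frac{a\omega}{2(q-1)}\Big)^{-1}.$$

**Theorem 4.2.** *For every $\varepsilon>0$ there are $r,C>0$ such that the following holds for all $\eta\in(0,1)$ and all instances in $\mathcal F(\eta,r)$. Put $T_*=C\eta^{-\kappa(a,b)-\varepsilon}$. Algorithm 1 has $\tilde O(T^b)$ failures in its first $T$ steps. With probability at least $1-\delta$,*

$$r_T=\tilde O\big(\sqrt{\beta_T\gamma_T/T}\big)\quad\text{for all }T\ge T_*,$$

$$R_T\le2BT_*+\tilde O\big(T^{\max\{a,b\}}+\sqrt{\beta_T\gamma_TT}\big)\quad\text{for all }T\ge2.$$

*For analytic kernels, $\beta_T\gamma_T=\tilde O(1)$.*

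For analytic kernels $\kappa(1,1)<d$ for every $q$. A mainland therefore improves on blind search however degenerate the peak is.

**Lower bounds.** Now let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let $z$ be interior to $\mathcal X$. Fix a reference objective $f_0$ with $\|f_0\|_{\mathcal H_k}<B$ and $\Delta:=f_0(z)-\max_Af_0>0$. Assume that for $x,y$ within $2r_0$ of $z$,

$$f_0(x)\le f_0(y)+\nabla f_0(y)^\top(x-y)-2\lambda|x-y|^q,\qquad|\nabla f_0(y)|\le C|y-z|^{q-1}.\tag{5}$$

For $q=2$ and small $\lambda,r_0$, this holds at every $C^2$ local maximum with negative definite Hessian. Appendix B.1 gives an example for every even $q$. The algorithms below may be randomized and may know $f_0$, $A$, $z$ and $\eta$.

**Theorem 4.3.** *For all $\varepsilon,r>0$ there is $n_0$ such that the following holds whenever $n\ge n_0$, $m\ge1$ and $\eta\le\bar\eta(n,m)e^{-\varepsilon L_n}$. For every algorithm there is an instance in $\mathcal F(\eta,r)$ such that:*

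1. *$\|f-f_0\|_{\mathcal H_k}\le\varepsilon$, and every point outside $N_{x^*;\eta}$ has loss at least $\Delta/2$;*
2. *with probability at least $1-\varepsilon$, the algorithm does not evaluate a point of $N_{x^*;\eta}$ before it has had $n$ successes or $m$ failures.*

Thus (4) is sharp in both budgets. In particular, no algorithm with $\tilde O(T^b)$ failures can improve the exponent $\kappa(1,b)$ in Theorem 4.2.

Let $T^{\mathrm{opt}}(\eta,r)$ be the least $T$ for which some algorithm achieves $r_T<\Delta/2$ with probability at least $1/2$ on every instance in $\mathcal F(\eta,r)$.

**Corollary 4.4.** *Let $\kappa=\kappa(1,1)$, which equals $2d/(2+d\omega)$ when $q=2$. As $\eta\to0$ and then $r\to0$, we have $T^{\mathrm{opt}}=\eta^{-\kappa+o(1)}$. For the Gaussian kernel, more precisely,*

$$\ln T^{\mathrm{opt}}=\kappa\ln\frac1\eta+\Big(\frac{\kappa^2V}{q-1}+o(1)\Big)\frac{\ln(1/\eta)}{\ln\ln(1/\eta)}.\tag{6}$$

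**The cost of low cumulative regret.** Evaluations near the best mainland point cost almost no regret, so one might hope to extrapolate from them for free. The next result rules this out. Suppose also that some interior point $x_0$ of $A$ and some $\lambda_0>0$ satisfy $f_0(x_0)-f_0(x)\ge\lambda_0|x-x_0|^2$ on $A$.

**Theorem 4.5.** *Fix $\alpha\in(0,1)$, $K,r>0$ and $0<\varepsilon<\kappa(\alpha,\alpha)$. Let $\eta$ be small enough, and put $T=\lfloor\eta^{-\kappa(\alpha,\alpha)+\varepsilon}\rfloor$. Suppose that an algorithm has $R_T\le KT^\alpha$ with probability at least $3/4$ when $f=f_0$ and $S_c=A$. Then on some instance in $\mathcal F(\eta,r)$ it has $R_T\ge\Delta T/2$ with probability at least $1/2$.*

For analytic kernels and $a=b=\alpha\in[1/2,1)$, Theorem 4.2 gives $R_T\le C\eta^{-\kappa(\alpha,\alpha)-\varepsilon}+\tilde O(T^\alpha)$. By Theorem 4.5, this exponent of $1/\eta$ is optimal among algorithms that keep regret $\tilde O(T^\alpha)$ when there is no island.

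**Both structural conditions are needed.** Without a mainland, take $f=Bk(y,\cdot)$ and $S_c=N_{y;\eta}$ for an unknown $y$. Without the interior condition, take $f=f_0$, and add to $A$ a closed cube of radius $\eta$ anywhere in $\{f_0>f_0(z)-\Delta/2\}$. In each case, order $\eta^{-d}$ disjoint positions give identical observations until the island is hit. Blind search is then unavoidable for all three kernels.

## 5 Practical considerations

**Unknown quantities.** Algorithm 1 does not use $\eta,A,z,q,\lambda,r_0,V$ or $\omega$. Its boxes with $i=0$ cover $\mathcal X$. Hence every epoch with $2m_j^{-1/d}<\eta$ is resolved even if there is no mainland.

**Size of the gain.** Our results are asymptotic in $\eta$ for fixed $d$, and we report no experiments. The logarithmic factors have powers proportional to $d$. The relative correction in (6) decays only like $1/\ln\ln(1/\eta)$, so a small or distant mainland may help little at realistic budgets.

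**Dependence on the kernel.** The gain requires $f$ to continue analytically through the failure region. The Matérn case shows that no finite order of smoothness can replace this.

## 6 Conclusions

Assuming that the optimum is interior to the feasible region places a hidden island at a peak of the objective. For analytic kernels, this lets successful measurements substitute for failed probes, at the rate given by (4). The resulting exponents are optimal for the number of evaluations, under failure budgets, and under cumulative regret constraints. For peaks that are flat to different orders in different directions, Theorem 4.2 applies with the largest order, and the exact exponent remains open.

## References

[1] S. Iwazaki, S. Takeno, T. Tanabe, M. Irie. Failure-aware Gaussian process optimization with regret bounds. NeurIPS, 2023.

[2] F. Bachoc, C. Helbert, V. Picheny. Gaussian process optimization with failures: classification and convergence proof. J. Global Optim., 2020.

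[3] A. Marco, A. von Rohr, D. Baumann, J. M. Hernández-Lobato, S. Trimpe. Excursion search for constrained Bayesian optimization under a limited budget of failures. arXiv:2005.07443.

[4] S. Iwazaki et al. No-regret Bayesian optimization with stochastic observation failures. AISTATS, 2025.

[5] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. Found. Comput. Math., 2019.

[6] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. BIT, 2020.

[7] D. Batenkov, L. Demanet, H. N. Mhaskar. Stable soft extrapolation of entire functions. Inverse Problems, 2019.

[8] D. Yarotsky. Examples of inconsistency in optimization by expected improvement. J. Global Optim., 2013.

[9] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[10] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.

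[11] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[12] Y. Abbasi-Yadkori. Online learning for linearly parametrized control problems. PhD thesis, University of Alberta, 2012.

[13] J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.

[14] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS, 1988.

[15] J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. Trans. AMS, 1962.

[16] D. R. Wilhelmsen. A Markov inequality in several dimensions. J. Approx. Theory, 1974.

[17] S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

[18] J.-P. Calvi, N. Levenberg. Uniform approximation by discrete least squares polynomials. J. Approx. Theory, 2008.

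[19] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory, 2006.

# A Proofs of the upper bounds

In both appendices $\Lambda=\ln n$. Every fixed power of $\Lambda$ is $e^{o(L_n)}$. Let $A_r$ be the closed $r$-neighborhood of $A$ in $\mathbb R^d$, and let $\mathbb B=\{x\in\mathbb R^d:|x|\le\sqrt d+1\}$.

## A.1 Preliminaries for proofs

*Proof of Lemma 2.1.* The elements $\phi_i=\mathbb 1\{c(x_i)=0\}k(x_i,\cdot)$ are predictable. Put $\Gamma_t=\sigma^2I+\sum_{i\le t}\phi_i\otimes\phi_i$ and $Z_t=\sum_{i\le t}\xi_i\phi_i$. The self-normalized inequality ([12, Corollary 3.5]; [13, Theorem 1]) states that with probability at least $1-\delta$, for all $t$,

$$\|\Gamma_t^{-1/2}Z_t\|_{\mathcal H_k}^2\le2\sigma^2\ln\big(\det(\sigma^{-2}\Gamma_t)^{1/2}/\delta\big).$$

Since $\mu_t-f=\Gamma_t^{-1}(Z_t-\sigma^2f)$, we get $\|\Gamma_t^{1/2}(\mu_t-f)\|_{\mathcal H_k}\le\sigma\beta_{t+1}^{1/2}$, which is (2). The pointwise bounds follow from Cauchy–Schwarz and $\sigma_t(x)=\sigma\|\Gamma_t^{-1/2}k(x,\cdot)\|_{\mathcal H_k}$. ∎

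**Lemma A.1.** *For every real polynomial $P$ of degree at most $p$ and every $r>0$,*

$$\|P\|_{A_r}\le e^{Cp\sqrt r}\|P\|_A,\qquad\|\partial_iP\|_{A_r}\le Cp^2e^{Cp\sqrt r}\|P\|_A,$$

*where $C$ depends only on $A$.*

*Proof.* Let $D$ be a convex piece of $A$, containing a closed ball with center $o$ and radius $R$. Let $x=x'+u$ with $x'\in D$ and $|u|\le r$. Then

$$o+\frac{x-o}{1+r/R}=\frac R{R+r}x'+\frac r{R+r}\Big(o+\frac Rru\Big)\in D.$$

So $t\mapsto P(o+t(x-o)/(1+r/R))$ is bounded by $\|P\|_A$ on $[0,1]$. Chebyshev's extremal inequality at $t=1+r/R$ gives

$$|P(x)|\le e^{p\operatorname{arccosh}(1+2r/R)}\|P\|_A\le e^{2p\sqrt{r/R}}\|P\|_A.$$

For the second bound, apply the first to $\partial_iP$ and use Markov's inequality for convex bodies [16], namely $\|\partial_iP\|_D\le4p^2\|P\|_D/\operatorname{width}(D)$. ∎

**The ranges of $V$ and $\omega$.** Lemma A.1 gives $V<\infty$. The polynomial $1-|x-z|^2/d$ gives $V>0$.

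For $\omega>0$, restrict $g$ to the complex line through $z$ and an interior point of $A$. This line meets $\Omega$ in a strip, and meets $A$ in a set containing a segment. The two-constants theorem gives (3) with the harmonic measure of that segment as the exponent. For $\omega<1$, test (3) with $g(w)=\exp(-\sum_i(w_i-z_i)^2-\ell^2/4)$.

**Spectral facts.** Write $k(x,y)=\int e^{i\theta^\top(x-y)}\hat k(\theta)\,d\theta$. Every $h$ in the unit ball of $\mathcal H_k$ has the form

$$h(x)=\int e^{i\theta^\top x}\phi(\theta)\hat k(\theta)\,d\theta,\qquad\int|\phi|^2\hat k\le1.\tag{7}$$

For continuous integrable $h$, the squared norm is a constant multiple of $\int|\hat h|^2/\hat k$. For the RQ kernel, $\hat k(\theta)$ is proportional to $|\theta|^{s-d/2}K_{s-d/2}(\ell|\theta|)$, where $K_\nu$ is the modified Bessel function. Hence

$$\hat k(\theta)\ge C^{-1}(1+|\theta|)^{-C}e^{-\ell|\theta|},\qquad\hat k(\theta)\le C|\theta|^Ce^{-\ell|\theta|}\ \text{ for }|\theta|\ge1.\tag{8}$$

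**Lemma A.2.** *Let $k$ be analytic, let $\varepsilon'>0$, and let $n$ be large. Each $h$ with $\|h\|_{\mathcal H_k}\le1$ admits an entire function $\tilde h$ and a real polynomial $P$ of degree at most $p$, both linear in $h$, with the following properties.*

- *The functions $h-\tilde h$ and $\tilde h-P$ and their first partial derivatives are bounded by $n^{-1/2}/2$ on $\mathbb B$.*
- *For the Gaussian kernel, $\tilde h=h$ and $p=\lceil(1+\varepsilon')L_n\rceil$.*
- *For the RQ kernel, $p=O(\Lambda)$ and $|\partial_i\tilde h|\le\Lambda^C$ on $\Omega$.*

*Moreover, $\gamma_T=O((\ln T)^{d+1})$ for both kernels.*

*Proof.* Suppose an entire function is bounded by $M$ on the complex ball of radius $R(\sqrt d+2)$, where $R\ge2$. By Cauchy's estimate, its homogeneous part of degree $l$ is bounded by $MR^{-l}$ on the complex ball of radius $\sqrt d+2$. Its Taylor remainder after degree $p$ is therefore at most $MR^{-p}$ there. By Cauchy's estimate again, the first derivatives of the remainder obey the same bound on $\mathbb B$. We take $P$ to be the Taylor polynomial of $\tilde h$.

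For the Gaussian kernel, (7) and Cauchy–Schwarz give $|h(w)|\le e^{|\operatorname{Im}w|^2/\ell^2}$. With $R=\sqrt p$, the error is at most $e^{Cp}p^{-p/2}=n^{-(1+\varepsilon')/2+o(1)}$.

For the RQ kernel, define $\tilde h$ by restricting (7) to $|\theta|\le W:=C\Lambda$. For large $C$, Cauchy–Schwarz and (8) give the bounds on $h-\tilde h$. On $\Omega$ they give

$$|\partial_i\tilde h|^2\le\int_{|\theta|\le W}|\theta|^2e^{\ell|\theta|}\hat k(\theta)\,d\theta\le\Lambda^C.$$

Also $|\tilde h(w)|\le e^{W|w|}$. With $R=2$ the Taylor error is at most $e^{CW}2^{-p}$, which is small enough for some $p=O(\Lambda)$.

For $\gamma_T$ we use the finite-rank splitting of [17], with $n=T$. The map $h\mapsto P$ has rank $O((\ln T)^d)$. On its null space, $\|h\|_{\mathcal X}\le T^{-1/2}\|h\|_{\mathcal H_k}$. Thus every kernel matrix of $T$ points is a sum $K_0+K_1$ of positive semidefinite matrices with $\operatorname{tr}K_0\le1$ and $\operatorname{rank}K_1=O((\ln T)^d)$. Finally,

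$$\ln\det(I+\sigma^{-2}(K_0+K_1))\le\sigma^{-2}+\operatorname{rank}(K_1)\ln(1+T/\sigma^2).\qquad∎$$

## A.2 Proof of Lemma 4.1

**Lemma A.3.** *Let $k$ be analytic and $\varepsilon,K>0$. There is $r>0$ such that the following holds for large $n$. Let $\|h\|_{\mathcal H_k}\le1$, and suppose every point of $A$ is within $K\Lambda^{-3}$ of a point of $A$ where $|h|\le n^{-1/2}$. Then $|\nabla h(x)|\le\tau_ne^{\varepsilon L_n}$ whenever $|x-z|\le2r$.*

*Proof.* Take $\tilde h$ and $P$ from Lemma A.2, with $\varepsilon'V\le\varepsilon/4$. We first pass from the given points to all of $A$, as in [18]. At those points $|P|\le2n^{-1/2}$, so Lemma A.1 gives

$$\|P\|_A\le2n^{-1/2}+CK\Lambda^{-3}p^2e^{Cp\sqrt{K\Lambda^{-3}}}\|P\|_A.$$

Since $p=O(\Lambda)$, the coefficient of $\|P\|_A$ on the right tends to zero. Hence $\|P\|_A\le4n^{-1/2}$. Since also $p=O(L_n)$, Lemma A.1 shows that for a small enough $r\le1/2$,

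$$\|\partial_iP\|_{A_{2r}}\le n^{-1/2}e^{\varepsilon L_n/2}.$$

Write $x=z+u$ with $|u|\le2r$. For the Gaussian kernel, apply the definition of $V$ to $\partial_iP(\cdot+u)$:

$$|\partial_iP(x)|\le e^{pV}n^{-1/2}e^{\varepsilon L_n/2}\le C\tau_ne^{3\varepsilon L_n/4}.$$

For the RQ kernel, apply (3) to $\Lambda^{-C}\partial_i\tilde h(\cdot+u)$:

$$|\partial_i\tilde h(x)|\le\Lambda^C\big(2n^{-1/2}e^{\varepsilon L_n/2}\big)^\omega\le2\Lambda^C\tau_ne^{\varepsilon L_n/2}.$$

In either case, passing to $\partial_ih(x)$ adds at most $n^{-1/2}\le\tau_n$. ∎

*Proof of Lemma 4.1.* For Matérn kernels, a box with $i=0$ contains $x^*$. Its cells have side at most $2m_j^{-1/d}$, which is less than $\eta$ for large $j$. Assume from now on that $k$ is analytic.

Each failure in Step 3 deletes at least one of the at most $j^d(j+1)m_j$ cells cut from boxes. Epoch $j$ therefore has at most $(j^3+1)^dn_j+j^d(j+1)m_j+2^j$ steps, and it ends by time

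$$T_j:=Cj^{3d}2^j.\tag{9}$$

Write $n=n_j$, so that $\Lambda$ is of order $j$. Let $t$ be the last step of the survey. By Lemma A.2, $\beta_{t+1}\le\Lambda^C$ for large $j$. By (2), the function

$$h=\frac{\mu_t-f}{(1+\sigma)\beta_{t+1}^{1/2}}$$

has norm at most 1, and $|h|\le n^{-1/2}$ at every survey point in $A$.

If a convex piece of $A$ contains $x$ and the ball with center $o$ and radius $R$, it contains the ball with center $x+u(o-x)$ and radius $uR$ for all $u\in[0,1]$. Taking $uR=\sqrt d\,j^{-3}$ shows that every $x\in A$ is within $Cj^{-3}$ of a survey point in $A$. Lemma A.3, with tolerance $\varepsilon/2$, now gives

$$|\nabla(\mu_t-f)(x)|\le G:=\Lambda^C\tau_ne^{\varepsilon L_n/2}\qquad\text{for }|x-z|\le2r.$$

Let $Q$ be a cube of Step 2 that contains $x^*$. For large $j$ its diameter is at most $\min\{r,r_0\}$. Since $\mu_t(\hat z_Q)\ge\mu_t(x^*)$,

$$\lambda|\hat z_Q-x^*|^q\le f(x^*)-f(\hat z_Q)\le(\mu_t-f)(\hat z_Q)-(\mu_t-f)(x^*)\le G|\hat z_Q-x^*|.$$

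Thus $|\hat z_Q-x^*|\le D:=(G/\lambda)^{1/(q-1)}$. For large $j$ we have $D\ge2^{-j}$, because $\tau_n\ge n^{-1/2}$.

Take the largest $i\le j$ with $2^{-i}\ge\min\{D,1\}$. Then $2^{-i}\le2D$, and the corresponding box contains $x^*$. Its cells have side at most

$$4Dm_j^{-1/d}<\bar\eta(n,m_j)e^{\varepsilon L_n}\le\eta.$$

A cell of this box that contains $x^*$ therefore lies in $N_{x^*;\eta}$. ∎

## A.3 Proof of Theorem 4.2

For all $j$ above a constant, the survey has a success, so Step 3 has exactly $2^j$ successes. The epoch in progress at time $T$ thus has index at most $\log_2T+C$. Epoch $j$ has at most $(j^3+1)^d+j^d(j+1)m_j$ failures. Summing over epochs gives $\tilde O(T^b)$ failures, and likewise $\tilde O(T^a)$ survey steps.

Let $\kappa=\kappa(a,b)$. By (4), $\bar\eta(n_j,m_j)=2^{-j(1/\kappa+o(1))}$. Apply Lemma 4.1 with a sufficiently small tolerance. On the event of Lemma 2.1, all epochs from

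$$j_*=\lceil(\kappa+\varepsilon/2)\log_2(1/\eta)+C\rceil$$

onward are resolved. By (9), $T_{j_*}\le C\eta^{-\kappa-\varepsilon}=T_*$.

Let $\mathcal J$ be the set of successful steps up to $T$ that belong to Step 3 of an epoch $j\ge j_*$. For $t\in\mathcal J$ the search region contains $x^*$, so $f(x^*)\le\mathrm{ucb}_t(x_t)$. The standard inequality $\sum_{t\in\mathcal I_T}\sigma_{t-1}^2(x_t)\le2\gamma_T/\ln(1+\sigma^{-2})$ of [11] gives

$$\sum_{t\in\mathcal J}\big(f(x^*)-\mathrm{lcb}_t(x_t)\big)\le2\beta_T^{1/2}\sum_{t\in\mathcal J}\sigma_{t-1}(x_t)\le C\sqrt{\beta_T\gamma_T|\mathcal J|}.\tag{10}$$

Since $f(x_t)\ge\mathrm{lcb}_t(x_t)$, this bounds the total loss on $\mathcal J$. Every other step is a failure, a survey step, or one of the first $T_*$ steps, and has loss at most $2B$. This proves the bound on $R_T$.

We also have $f(\hat x_T)\ge\mathrm{lcb}_t(x_t)$ for every $t\in\mathcal J$. So (10) gives $r_T\le C\sqrt{\beta_T\gamma_T/|\mathcal J|}$. If $T\ge T_*$, the last completed epoch $J$ satisfies $J\ge j_*$ and $2^J\le T\le T_{J+1}$. Hence $|\mathcal J|\ge2^J\ge T/(C(\ln T)^{3d})$. ∎

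# B Proofs of the lower bounds

## B.1 Construction of hard instances

**A reference objective.** For even $q$, let $f_0$ be a small positive multiple of $e^{-u}\sum_{i<q/2}u^i/i!$, where $u=|x-z|^2/(2\ell^2)$. This function lies in all three spaces and decreases strictly with $|x-z|$. Near $z$, its gradient is $O(|x-z|^{q-1})$ and its Hessian is at most $-C^{-1}|x-z|^{q-2}I$. Taylor's formula gives (5) for small $\lambda$ and $r_0$, because

$$\int_0^1(1-t)\,|y-z+t(x-y)|^{q-2}\,dt\ge C^{-1}|x-y|^{q-2}.$$

The proofs below apply to any reference objective satisfying the conditions of Section 4. We first find functions that are small on the mainland and large at $z$.

**Lemma B.1.** *For every $\varepsilon>0$ there is $c_0>0$ such that, for large $n$, some smooth function $\psi$ satisfies:*

1. *$\|\psi\|_A\le n^{-1/2}$ and $\psi(z)\ge\tau_ne^{-\varepsilon L_n}$;*
2. *$\|H\psi\|_{\mathcal H_k}\le n^{-c_0}$ for every real polynomial $H$ of degree at most 4 with coefficients in $[-1,1]$;*
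3. *$|\nabla\psi|\le C\Lambda\psi(z)$ on $U:=\{x:|x-z|\le\Lambda^{-2}\}$.*

*Proof.* Let $\varepsilon'>0$ be sufficiently small. We check items 1 and 2 for each kernel.

*Gaussian kernel.* Choose a nonconstant polynomial $P$ with $\|P\|_A\le1$ and $P(z)\ge e^{(V-\varepsilon')\deg P}$. Set

$$p=\lfloor(1-\varepsilon')L_n/\deg P\rfloor,\qquad\psi=n^{-1/2}P^pk(z,\cdot).$$

Item 1 follows directly. The functions $((x-z)/\ell)^{\nu}k(z,x)/\sqrt{\nu!}$, for multi-indices $\nu$, form an orthonormal basis of $\mathcal H_k$ [19]. The sum of the absolute coefficients of a polynomial is submultiplicative. Therefore

$$\|H\psi\|_{\mathcal H_k}\le n^{-1/2}C^{p+1}\sqrt{(p\deg P+4)!}\le n^{-\varepsilon'/2+o(1)}.$$

*RQ kernel.* By maximality of $\omega$, some holomorphic $g$ on $\Omega$ has $|g|\le1$ and $|g(z)|>\|g\|_A^{\omega+\varepsilon'}$. This forces $\|g\|_A<1$. Also $\|g\|_A>0$, since $A$ has interior and $g\not\equiv0$. Multiply $g$ by a unimodular constant so that $g(z)>0$.

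Replace $g(w)$ by $g(z+\vartheta(w-z))$, with $\vartheta<1$ close to 1. The strict inequalities persist, and now $g$ is holomorphic and bounded by 1 on $|\operatorname{Im}w|<\ell/(2\vartheta)$. Let $p$ be the least integer with $\|g\|_A^p\le n^{-1/2}$, and set

$$\psi(x)=n^{-\varepsilon'}e^{-|x-z|^2}\operatorname{Re}\big(g(x)^p\big).$$

Then $\psi(z)\ge n^{-\varepsilon'}(\|g\|_An^{-1/2})^{\omega+\varepsilon'}$, which gives item 1.

Fix $\ell'\in(\ell,\ell/\vartheta)$. In the Fourier integral of $H(x)e^{-|x-z|^2}g(x)^p$ at frequency $\theta$, shift the contour by $-i\ell'\theta/(2|\theta|)$. This bounds the transform by $Ce^{-\ell'|\theta|/2}$, uniformly in $p$. The transform of the real part obeys the same bound. By (8), $\|H\psi\|_{\mathcal H_k}\le Cn^{-\varepsilon'}$.

*Matérn kernel.* Take $\psi=n^{-\varepsilon'}\chi$, where $\chi$ is smooth, has compact support disjoint from $A$, and equals 1 at $z$. Item 1 is immediate, and item 2 holds because $\mathcal H_k$ is a Sobolev space.

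In all three cases $\psi=\psi(z)\chi\operatorname{Re}(G^p)$, where $\chi$ and $G$ are fixed smooth functions equal to 1 at $z$, and $p=O(\Lambda)$. On $U$ we have $\max\{1,|G|\}^p\le(1+C\Lambda^{-2})^p\le2$. Differentiating gives item 3. ∎

We next move the peak to any of many positions while barely changing the objective on $A$.

**Lemma B.2.** *Fix $\varepsilon,r>0$ and $x_0\in A$. Let $n$ be large, $m\ge1$, and $\eta\le\bar\eta(n,m)e^{-\varepsilon L_n}$. There is a finite set $Y$ with $|Y|\ge\Lambda m$, and there are functions $f_y=f_0+h_y$ for $y\in Y$, such that:*

1. *the sets $N_{y;\eta}$ are pairwise disjoint and disjoint from $A$;*
2. *$\|h_y\|_{\mathcal H_k}\le Cn^{-c_0}$, and $|h_y(x)|\le Cn^{-1/2}\Lambda^{-1}|x-x_0|^2$ on $A$;*
3. *the instance with objective $f_y$ and feasible region $A\cup N_{y;\eta}$ lies in $\mathcal F(\eta,r)$ and has $x^*=y$. Every point outside $N_{y;\eta}$ has loss at least $\Delta/2$.*

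*Proof.* Take $\psi$ from Lemma B.1 with tolerance $\varepsilon/2$. Put

$$\varphi(x)=\psi(x)\frac{|x-x_0|^2}{|z-x_0|^2},\qquad\rho=\big(\psi(z)\Lambda^{-3}\big)^{1/(q-1)}.$$

By item 3 of that lemma, on $U$ we have $|\nabla\varphi|\le C\Lambda\psi(z)$ and $\psi(z)/2\le\varphi\le2\psi(z)$. By item 2, $\psi(z)\le n^{-c_0}$, so $\rho\le\Lambda^{-2}/2$.

Let $Y$ consist of the points of $z+2\eta\mathbb Z^d$ within distance $\rho$ of $z$. The bound on $\eta$ gives

$$\rho/\eta\ge m^{1/d}e^{\varepsilon L_n/2}\Lambda^{-3}.$$

Hence $|Y|\ge\Lambda m$ for large $n$. Item 1 holds because $\eta\le\rho\to0$ and $z\notin A$.

For $y\in Y$ let $v=\nabla f_0(y)$. By (5), $|v|\le C\psi(z)\Lambda^{-3}$. Define

$$h_y(x)=-\varphi(x)\Big[\frac{v^\top(x-y)}{\varphi(y)}+\frac{|x-y|^2}{\Lambda}\Big].$$

The bracket is a quadratic with coefficients $O(1/\Lambda)$, so item 2 follows from Lemma B.1.

Now let $|x-y|\le r_0$. Since $h_y(y)=0$, (5) gives

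$$f_y(x)-f_y(y)\le E(x)-2\lambda|x-y|^q,\qquad E(x):=v^\top(x-y)+h_y(x).$$

If $x\in U$, then

$$E(x)=v^\top(x-y)\Big(1-\frac{\varphi(x)}{\varphi(y)}\Big)-\frac{\varphi(x)}\Lambda|x-y|^2\le\psi(z)\Big(\frac C{\Lambda^2}-\frac1{2\Lambda}\Big)|x-y|^2\le0.$$

If $x\notin U$, then $|x-y|\ge\Lambda^{-2}/2$, and so $E(x)\le Cn^{-c_0}\le\lambda|x-y|^q$. In both cases $f_y(y)-f_y(x)\ge\lambda|x-y|^q$.

As $n\to\infty$, we have $f_y(y)-\max_Af_y\to\Delta$ uniformly over $Y$. For large $n$ we also have $\|f_y\|_{\mathcal H_k}\le B$, $\sqrt d\,\eta\le r_0$ and $\rho\le r$. Thus $y$ is the unique optimum on $A\cup N_{y;\eta}$, and item 3 follows. ∎

## B.2 Proof of Theorem 4.3

Apply Lemma B.2 with any $x_0\in A$. Run the algorithm with feasible region $A$, and stop it once it has had $n$ successes or $m$ failures. Let $\mathbb P_0$ and $\mathbb P_y$ be the laws of the stopped run under $f_0$ and $f_y$. Let $E_y$ be the event that this run evaluates a point of $N_{y;\eta}$.

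Adding $N_{y;\eta}$ to the feasible region changes nothing until a point of it is chosen. It therefore suffices to find $y$ with $\mathbb P_y(E_y)\le\varepsilon$.

The stopped run has at most $m$ failures, so $\sum_y\mathbb P_0(E_y)\le m$. Hence some $y$ has $\mathbb P_0(E_y)\le1/\Lambda$. The run has at most $n$ successes, so the chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_y)\le\frac{n\|h_y\|_A^2}{2\sigma^2}\le\frac C{\Lambda^2}.$$

By Pinsker's inequality, $\mathbb P_y(E_y)\le C/\Lambda\le\varepsilon$ for large $n$. The other assertions are part of Lemma B.2. ∎

## B.3 Proof of Corollary 4.4

For the lower bound, regard $\hat x_T$ as evaluation number $T+1$. Apply Theorem 4.3 with $n=m=T+1$ and $\varepsilon<1/2$. For large $T$, it shows that $T^{\mathrm{opt}}>T$ whenever $\eta\le\bar\eta(n,n)e^{-\varepsilon L_n}$.

For the upper bound with an analytic kernel, run Algorithm 1 with $a=b=1$ and $\delta=1/2$. Let $j_*$ be large enough that $\eta\ge\bar\eta(n,n)e^{\varepsilon L_n}$ for all $n=2^j$ with $j\ge j_*$. For small $r$ and $\eta$, Lemma 4.1 and the argument of Appendix A.3 give $T^{\mathrm{opt}}\le Cj_*^{3d}2^{j_*}$.

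It remains to invert these conditions. For the RQ and Matérn kernels, $\bar\eta(n,n)=n^{-1/\kappa}$. For the Gaussian kernel,

$$\ln\frac1{\bar\eta(n,n)}=\frac{\ln n}\kappa-\frac V{q-1}L_n.$$

In the Gaussian case both thresholds therefore have the form

$$\ln n=\kappa\ln\frac1\eta+\kappa\Big(\frac V{q-1}+O(\varepsilon)\Big)L_n,\qquad L_n=(\kappa+o(1))\frac{\ln(1/\eta)}{\ln\ln(1/\eta)}.$$

The factor $Cj_*^{3d}$ is $e^{o(L_n)}$, so (6) follows.

For the Matérn upper bound, evaluate each point of a grid of spacing $1/\lceil1/\eta\rceil$ a total of $C\ln(1/\eta)$ times, and report the feasible point with the best average. The grid meets $N_{x^*;\eta}$, and the ball of radius $B$ in $\mathcal H_k$ is equicontinuous. A union bound then gives $T^{\mathrm{opt}}\le C\eta^{-d}\ln(1/\eta)$. ∎

## B.4 Proof of Theorem 4.5

Set $n=m=\lceil T^\alpha\rceil$. Then $\bar\eta(n,m)=T^{-1/\kappa(\alpha,\alpha)+o(1)}$, while $\eta\le T^{-1/(\kappa(\alpha,\alpha)-\varepsilon)}$. So Lemma B.2 applies, with a small enough tolerance and the given point $x_0$.

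Let $R_t^0$ be the total loss of $x_1,\dots,x_t$, computed for the objective $f_0$ and the feasible region $A$. It depends only on the chosen inputs. Run the algorithm with feasible region $A$, and stop it at time $T$ or as soon as $R_t^0>KT^\alpha$. Let $\mathbb P_0$ and $\mathbb P_y$ be the laws of this stopped run under $f_0$ and $f_y$.

Throughout the stopped run, $R_t^0\le KT^\alpha+2B\le Cn$. Each failure adds a fixed positive amount to $R_t^0$, so there are at most $Cm$ failures. Each success at $x$ adds at least $\lambda_0|x-x_0|^2$, while $h_y(x)^2\le Cn^{-1}\Lambda^{-2}|x-x_0|^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_y)\le C/\Lambda^2$.

Let $F_y$ be the event that the stopped run lasts $T$ steps and never enters $N_{y;\eta}$. Averaging over $Y$ and using the hypothesis, some $y$ has

$$\mathbb P_0(F_y)\ge\frac34-\frac{Cm}{|Y|}\ge\frac34-\frac C\Lambda.$$

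By Pinsker's inequality, $\mathbb P_y(F_y)\ge1/2$ for small $\eta$. Adding $N_{y;\eta}$ to the feasible region does not change the probability of $F_y$. On this event each of the $T$ steps has loss at least $\Delta/2$, so $R_T\ge\Delta T/2$. ∎
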